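\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rhom}{\rho_{\mathrm{m}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{On the Information-Correlation Bound for Non-Interactive Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu showed that the information-correlation function cannot increase when $n$
i.i.d.\ copies of one pair of random variables are converted, exactly and
without interaction, into $n$ i.i.d.\ copies of another pair. We give a direct
proof of this theorem for arbitrary measurable alphabets. It consists of one
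orthogonal decomposition and one use of $\log t\le t-1$, and it assumes no
earlier result on maximal correlation or mutual information.
\end{abstract}
\noindent\textbf{Index terms---} Conditional maximal correlation,
information-correlation function, non-interactive simulation, tensor product

\section{Introduction}

Measures of dependence restrict what two separated parties can generate from
correlated observations. A classical example is the maximal correlation
$\rhom(X;Y)$, the supremum of the Pearson correlation between a function of $X$
and a function of $Y$; see R\'enyi \cite{renyi}. Cs\'aki and Fischer \cite{cf}
and Witsenhausen \cite{wits} showed that it is unchanged when $(X,Y)$ is
replaced by many independent copies. Another example is the common information
of Wyner \cite{wyner}, the least value of $I(X,Y;W)$ over variables $W$ that
make $X$ and $Y$ conditionally independent. Yu, Li, and Chen \cite{ylc} combined
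the two. Their information-correlation function $C_\beta(X;Y)$ asks only that
the maximal correlation remaining after conditioning on $W$ be at most $\beta$.

The main theorem of Yu's paper \emph{On Conditional Correlations}
\cite[Theorem 11]{yu} is an impossibility result in terms of this function. If
$(X^n,Y^n)$ and $(U^n,V^n)$ consist of $n$ i.i.d.\ copies of $(X,Y)$ and $(U,V)$
respectively, and $U^n\to X^n\to Y^n\to V^n$ is a Markov chain, then
\[
C_\beta(U;V)\le C_\beta(X;Y)\qquad\text{for all }\beta\in[0,1].
\]
Yu deduces this from a general theory of conditional correlations, in which one
fixes the value of the conditioning variable, applies Witsenhausen's theorem,
and reassembles the results through essential suprema.

In this paper, we show that this theory can be bypassed. In the simulation
problem each pair $(X_i,Y_i)$ has its own conditioning variable $W_i$, so the
triples $(X_i,Y_i,W_i)$ are independent. The relevant conditional expectation is
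then an ordinary tensor power, in which the functions of $W$ take the role
usually played by the constants. Its norm can be read off without fixing a value
of $W$. The information cost is bounded by comparing two densities. The theorem
is Yu's and the tools are classical; our contribution is the shorter route.

\section{Definition}

Random variables take values in arbitrary measurable spaces, $X^n$ stands for
$(X_1,\dots,X_n)$, and logarithms are natural. We write $L^2(A)$ for the real
Hilbert space of square-integrable functions of a random variable $A$, with norm
$\|\cdot\|$, and
\[
L_0^2(A|W):=\{f\in L^2(A,W):\E[f|W]=0\}
\]
for the orthogonal complement of $L^2(W)$ in $L^2(A,W)$.

Products $a(A)b(B)$ of bounded functions span a dense subspace of $L^2(A,B)$,
because rectangles generate the product $\sigma$-algebra. For independent $A$
and $B$, this identifies $L^2(A,B)$ with the Hilbert tensor product
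$L^2(A)\otimes L^2(B)$. We also recall that bounded operators
satisfy\footnote{Write an element of the algebraic tensor product as
$\sum_k f_k\otimes e_k$ with the $e_k$ orthonormal. Then
$\|\sum_k Sf_k\otimes e_k\|^2=\sum_k\|Sf_k\|^2\le\|S\|^2\sum_k\|f_k\|^2$, so
$\|S\otimes\mathrm{Id}\|\le\|S\|$. Now use
$S\otimes S'=(S\otimes\mathrm{Id})(\mathrm{Id}\otimes S')$.}
$\|S\otimes S'\|\le\|S\|\,\|S'\|$.

\begin{defn}
The \emph{conditional maximal correlation} is
\[
\rhom(X;Y|W):=\sup_{f,g}
\frac{\E[\mathrm{cov}(f,g|W)]}
{\sqrt{\E[\mathrm{var}(f|W)]\,\E[\mathrm{var}(g|W)]}}.
\]
Here $f=f(X,W)$ and $g=g(Y,W)$ range over real measurable functions for which
both expected variances are finite, and the ratio is $0$ if either vanishes.
\end{defn}

\begin{rem}
Subtracting $\E[f|W]$ from $f$ and $\E[g|W]$ from $g$ does not change the ratio.
Thus, for $\beta\ge0$, the condition $\rhom(X;Y|W)\le\beta$ says exactly that
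\begin{equation}
\E[fg]\le\beta\|f\|\,\|g\|\qquad
\text{for all }f\in L_0^2(X|W),\ g\in L_0^2(Y|W).\label{eq:centered}
\end{equation}
\end{rem}

\begin{defn}
The \emph{mutual information} is $I(A;B):=\E\log s(A,B)$, where $s$ is the
density of $P_{AB}$ with respect to $P_A\otimes P_B$. It is $+\infty$ if there is
no such density.
\end{defn}

\begin{rem}\label{rem:integrable}
Since $t\log t\ge-1/e$, the negative part of $\log s(A,B)$ is always integrable.
\end{rem}

The conditional maximal correlation was used by Ardestanizadeh \emph{et al.}\
\cite{awkj} for Gaussian variables and by Beigi and Gohari \cite{bg} for finite
alphabets. The definition above is the one in \cite{ylc,yu}. In the
unconditional case, several short proofs of tensorization are known. Kumar
\cite{kumar} uses singular values, Mossel \cite[Section 2.2]{mossel} uses the
fact that a product of Markov operators respects the Efron--Stein decomposition,
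and Chang and Chen \cite[Theorem 2.2]{cc} use the law of total covariance. The
first half of the proof of Lemma \ref{lem:corr} below is the argument of
\cite{kumar,mossel}, with $L^2(W)$ in place of the one-dimensional space of
constants. The proof of Lemma \ref{lem:info} is the usual proof of Gibbs'
inequality, applied to a suitable pair of densities.

\section{Properties}\label{sec:properties}

Throughout this section, $(X^n,Y^n)\sim P_{XY}^n$ is defined on a probability
space $(\Omega,\Sigma,\mathbb P_0)$, and $P_{W|XY}$ is a channel (a Markov
kernel) with output alphabet $\mathcal W$. We generate $W^n$ by using the channel
independently on each pair. That is, we work on $\Omega\times\mathcal W^n$ under
\begin{equation}
\mathbb P(d\omega,dw^n):=\mathbb P_0(d\omega)
\prod_{i=1}^nP_{W|XY}\bigl(dw_i\,|\,X_i(\omega),Y_i(\omega)\bigr).
\label{eq:extension}
\end{equation}
The triples $(X_i,Y_i,W_i)$ are then i.i.d.\ copies of
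$(X,Y,W)\sim P_{XY}P_{W|XY}$. Given $(X^n,Y^n)$, the vector $W^n$ is
conditionally independent of everything defined on $\Omega$.

\subsection{Correlation Bound}

First we bound the correlation between local outputs that remains once $W^n$ is
known.

\begin{lem}\label{lem:corr}
(Correlation bound). Let $\rhom(X;Y|W)\le\beta\le1$. If $A,B$ are random
variables on $\Omega$ with $A\to X^n\to Y^n\to B$, then
$\rhom(A;B|W^n)\le\beta$.
\end{lem}

\begin{proof}
Split $L^2(X,W)=H_0\oplus H_1$ and $L^2(Y,W)=K_0\oplus K_1$, where
\[
H_0=K_0=L^2(W),\qquad H_1=L_0^2(X|W),\qquad K_1=L_0^2(Y|W).
\]
The operator $Tf:=\E[f|Y,W]$ is the identity on $H_0$. It maps $H_1$ into $K_1$
by the tower property, and it does so with norm at most $\beta$, since
\eqref{eq:centered} gives $\|Tf\|^2=\E[f\cdot Tf]\le\beta\|f\|\,\|Tf\|$.

As the triples are independent, $L^2(X^n,W^n)$ is the orthogonal sum of the
spaces $H_e:=H_{e_1}\otimes\dots\otimes H_{e_n}$, $e\in\{0,1\}^n$, and likewise
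$L^2(Y^n,W^n)=\bigoplus_eK_e$. Independence also gives
$T^{\otimes n}f=\E[f|Y^n,W^n]$, first for products $f=\prod_if_i(X_i,W_i)$ and
then, by density, for all $f\in L^2(X^n,W^n)$. This operator maps $H_e$ into
$K_e$, with norm at most $\beta^{e_1+\dots+e_n}\le\beta$ when $e\neq0$. Since
$H_{(0,\dots,0)}=L^2(W^n)$, each $f\in L_0^2(X^n|W^n)$ is a sum
$\sum_{e\ne0}f_e$ with $f_e\in H_e$, and
\begin{equation}
\|T^{\otimes n}f\|^2=\sum_{e\ne0}\|T^{\otimes n}f_e\|^2
\le\beta^2\sum_{e\ne0}\|f_e\|^2=\beta^2\|f\|^2.\label{eq:blocks}
\end{equation}

Now let $F\in L^2(A,W^n)$ and $G\in L^2(B,W^n)$, and let $f,g$ be their
conditional expectations given $(X^n,Y^n,W^n)$. Then
\begin{equation}
f\in L^2(X^n,W^n),\qquad g\in L^2(Y^n,W^n),\qquad\E[FG]=\E[fg].\label{eq:local}
\end{equation}
Indeed, by linearity and density it suffices to take $F=a(A)c(W^n)$ and
$G=b(B)d(W^n)$ with bounded factors. For these, \eqref{eq:local} is immediate
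from the identity
\[
\E[a(A)b(B)|X^n,Y^n,W^n]=\E[a(A)b(B)|X^n,Y^n]=\E[a(A)|X^n]\,\E[b(B)|Y^n],
\]
which holds for all bounded $a,b$ by \eqref{eq:extension} and the Markov chain.

If moreover $\E[F|W^n]=0$, then $f\in L_0^2(X^n|W^n)$, and
\[
\E[FG]=\E[fg]=\E[(T^{\otimes n}f)\,g]\le\beta\|f\|\,\|g\|\le\beta\|F\|\,\|G\|,
\]
where the first inequality uses Cauchy--Schwarz and \eqref{eq:blocks}, and the
second holds because conditional expectation is a contraction. This is
\eqref{eq:centered} for $(A,B,W^n)$.
\end{proof}

\subsection{Information Bound}

Next we bound the total information that $W^n$ carries about independent
outputs.

\begin{lem}\label{lem:info}
(Information bound). Let $I(X,Y;W)<\infty$. If $Z_1,\dots,Z_n$ are mutually
independent random variables on $\Omega$, then
\[
\sum_{j=1}^nI(Z_j;W^n)\le nI(X,Y;W).
\]
\end{lem}

\begin{rem}
This inequality is standard, and is usually derived from the chain rule and data
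processing. The proof below uses neither, and needs no regularity of the
alphabets.
\end{rem}

\begin{proof}
Let $r$ be the density of $P_{XYW}$ with respect to $P_{XY}\otimes P_W$, and put
$\mathbb Q:=\mathbb P_0\otimes P_W^n$. Evaluating \eqref{eq:extension} on
rectangles shows that
\[
d\mathbb P=R\,d\mathbb Q,\qquad R:=\prod_{i=1}^nr(X_i,Y_i,W_i).
\]
In particular, the law of $(Z_j,W^n)$ under $\mathbb P$ has a density $s_j$ with
respect to its law $P_{Z_j}\otimes P_W^n$ under $\mathbb Q$. Since
$W^n\sim P_W^n$ under both measures, $\int s_j(z,w^n)\,P_{Z_j}(dz)=1$ for almost
every $w^n$. Under $\mathbb Q$ the variables $Z_1,\dots,Z_n,W^n$ are mutually
independent, so $D:=\prod_js_j(Z_j,W^n)$ satisfies $\E_{\mathbb Q}D=1$.
Therefore
\[
\sum_{j=1}^nI(Z_j;W^n)-nI(X,Y;W)=\E\log\frac DR
\le\E\frac DR-1=\E_{\mathbb Q}\bigl[D\cdot1\{R>0\}\bigr]-1\le0,
\]
where the first equality is justified by Remark \ref{rem:integrable} and
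$I(X,Y;W)<\infty$, and the next step is $\log t\le t-1$.
\end{proof}

\section{Application to Non-Interactive Simulation}

In non-interactive simulation \cite{ka}, one party sees $X^n$ and outputs $U^n$,
while the other sees $Y^n$ and outputs $V^n$. Each may use private randomness,
but they cannot communicate. We take the exact, $n$-to-$n$ formulation of
\cite{yu}.

\begin{defn}
The \emph{simulation set} $\mathcal S_n(P_{XY})$ consists of the laws $P_{UV}$
for which there is a Markov chain $U^n\to X^n\to Y^n\to V^n$ with
$(X^n,Y^n)\sim P_{XY}^n$ and $(U^n,V^n)\sim P_{UV}^n$.
\end{defn}

\subsection{Information-Correlation Function}

\begin{defn}
For $\beta\in[0,1]$, the \emph{information-correlation function} \cite{ylc,yu} is
\begin{equation}
C_\beta(X;Y):=\inf_{P_{W|XY}:\ \rhom(X;Y|W)\le\beta}I(X,Y;W)\in[0,\infty].
\label{eq:icf}
\end{equation}
\end{defn}

\begin{rem}\label{rem:channel}
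Every $W$ with $I(X,Y;W)<\infty$ does arise from a channel. If $r$ is the density
of $P_{XYW}$ with respect to $P_{XY}\otimes P_W$, take $r(x,y,w)P_W(dw)$,
replaced by $P_W$ on the null set of $(x,y)$ where its mass is not $1$.
\end{rem}

\subsection{Impossibility Result}

The two bounds of Section \ref{sec:properties} now give Yu's theorem.

\begin{thm}\label{thm:main}
\textup{\cite[Theorem 11]{yu}} For arbitrary measurable alphabets, every law
$P_{XY}$, and every $n\ge1$,
\[
\mathcal S_n(P_{XY})\subseteq
\bigl\{P_{UV}:C_\beta(U;V)\le C_\beta(X;Y)\text{ for all }\beta\in[0,1]\bigr\}.
\]
\end{thm}

\begin{proof}
Let $U^n\to X^n\to Y^n\to V^n$ be a simulation of $P_{UV}$, and fix $\beta$. We
may assume $C_\beta(X;Y)<\infty$. Take any channel with $\rhom(X;Y|W)\le\beta$
and $I(X,Y;W)<\infty$, and generate $W^n$ by \eqref{eq:extension}. Lemma
\ref{lem:corr} with $(A,B)=(U_j,V_j)$ and Lemma \ref{lem:info} with
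$Z_j=(U_j,V_j)$ give
\[
\max_{j}\rhom(U_j;V_j|W^n)\le\beta,\qquad
\min_{j}I(U_j,V_j;W^n)\le I(X,Y;W).
\]
Choose $j$ attaining the minimum. Then $(U_j,V_j)\sim P_{UV}$, and by Remark
\ref{rem:channel}, $W^n$ is a feasible auxiliary variable for this pair in
\eqref{eq:icf}. Hence $C_\beta(U;V)\le I(X,Y;W)$. It remains to take the infimum
over the channel.
\end{proof}

\begin{rem}
The same proof applies if the auxiliary variable in \eqref{eq:icf} is required to
be real-valued, since $\mathbb R^n$ is Borel isomorphic to $\mathbb R$.
\end{rem}

\section{Concluding Remarks}

We have derived Theorem \ref{thm:main} from the definitions. The only earlier
proof known to us is the one in \cite{yu}, and our auxiliary variable $W^n$ is
the one obtained by unwinding it. That proof combines additivity and data
processing for $C_\beta$ \cite[Propositions 1(d) and 2]{yu}. These rest on
tensorization and data processing for the conditional maximal correlation
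\cite[Theorems 7 and 8]{yu}. Those in turn use Witsenhausen's theorem, a
characterization by variances \cite[Theorem 2]{yu}, an exchange of suprema
\cite[Lemma 1]{yu}, and the formula
\[
\rhom(X;Y|W)=\esssup_w\rhom(X;Y|W=w)
\]
of \cite[Theorem 3]{yu}, whose proof needs near-optimal functions to be chosen
measurably in $w$. Substituting a short proof of Witsenhausen's theorem, such as
those in \cite{kumar,mossel,cc}, leaves all the other steps in place.

Here the computation \eqref{eq:blocks}, which is no longer than its
unconditional version, treats the conditional case at once. Essential suprema,
measurable selection, and correlation ratios disappear, and no property of
$C_\beta$ beyond its definition is used. The intermediate results of \cite{yu}
keep their own interest, and we have not reproved them. In particular,
\cite[Theorem 7]{yu} allows all pairs to share a single conditioning variable, a
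generality that the simulation problem does not require.

\end{document}
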